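# The Best Approximation Ratio for Learning Sparse Ising Models by Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much of the $\ell_1$-regularized log-likelihood of an Ising model can be gained in polynomial time. Progress is measured from the zero parameter, where stochastic optimization starts, as a fraction of the progress made by the exact optimum. We first show that, unless NP = RP, no algorithm guarantees a fraction above a constant times the regularization parameter $\rho$, even with the whole dataset at its disposal. This holds for every small constant $\rho$, and for $\rho$ down to a fixed inverse power of the number of variables. We then show that the log-determinant relaxation, with its solution divided by 18, gains a fraction $\Omega(\rho)$ on every dataset. The best ratio is therefore $\Theta(\rho)$. In the worst case, no sampler, step size or acceleration scheme improves on this sampling-free method by more than a constant factor.

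## 1. Introduction

A sparse Ising model is commonly fitted by maximizing the log-likelihood minus $\rho$ times the $\ell_1$-norm of the couplings. The problem is convex, but the objective and its gradient involve a partition function that is hard to approximate (Sly & Sun, 2012).

One response is to optimize a tractable surrogate, such as the log-determinant relaxation (Wainwright & Jordan, 2006; Banerjee et al., 2008). Another is to keep the exact objective and estimate its gradient by sampling. Honorio (2012) proved convergence rates for the second approach, started at the zero parameter, and Atchadé et al. (2017) gave a detailed analysis for Markov chain samplers. The constants in these rates depend on the sampler and can be exponential in the number of variables. The rates therefore leave open how much of the initial optimality gap can be removed in polynomial time.

In this paper, we answer that question up to a constant factor. Earlier lower bounds for parameter estimation (Bresler et al., 2014; Montanari, 2015; see also Singh & Vishnoi, 2014) concern accurate recovery from a vector of moments. They include no regularizer, and they do not supply samples having those moments. Samples matter, because they make bounded-width models learnable when the data come from such a model (Bresler, 2015; Vuffray et al., 2016). Risteski & Vuong (2026) prove hardness of generating fresh samples, which is a different task. Our lower bound applies to an explicit dataset, and it excludes even a small fraction of the attainable progress.

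On the algorithmic side, Karger & Srebro (2001) used the likelihood gain over a trivial model to measure approximation for networks of bounded treewidth. We adopt this measure. Li & Risteski (2016) use Gaussian rounding to approximate the maximum entropy within a constant factor, while preserving pairwise moments within a constant factor. Our problem requires a multiplicative bound on the *deficit* of entropy from its maximum, and it allows no violation of the moment constraints. Other spectral bounds on the entropy are given by Beyler & Bach (2024). We know of no earlier approximation ratio for the regularized likelihood.

Our contribution in optimization is a limit on all polynomial-time methods: they cannot guarantee to remove more than a fraction $\mathcal{O}(\rho)$ of the initial gap. The hard datasets have $T=\Theta(\rho^{-2}\log N)$ samples on $N$ variables, which is the customary relation between $\rho$ and the sample size.

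Our contribution in structure learning is a matching guarantee for the log-determinant relaxation. It needs no assumption on the graph or on the source of the data. Its proof rounds a semidefinite solution with the help of the dataset itself.

## 2. The Approximation Problem

In this section, we define the gain, state our two bounds, and translate the problem into one about entropy.

### 2.1. Problem Setup

An Ising model on $\mathbf{x}\in\{-1,+1\}^N$ has parameter $\boldsymbol\theta=(\mathbf{W},\mathbf{b})$, with $\mathbf{W}$ symmetric and zero on the diagonal. Its probability mass function is $p_{\boldsymbol\theta}(\mathbf{x})=e^{\mathbf{x}^{\mathsf T}\mathbf{W}\mathbf{x}+\mathbf{b}^{\mathsf T}\mathbf{x}}/\mathcal{Z}(\boldsymbol\theta)$. The input is a dataset $\mathbf{x}^{(1)},\dots,\mathbf{x}^{(T)}$ and a rational $0<\rho\le1$. The problem studied by Honorio (2012) is:

$$\min_{\boldsymbol\theta}\ \mathcal{L}(\boldsymbol\theta)+\rho\|\mathbf{W}\|_1,\qquad \mathcal{L}(\boldsymbol\theta)=-\tfrac1T\textstyle\sum_t\log p_{\boldsymbol\theta}(\mathbf{x}^{(t)})\tag{1}$$

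As in that work, we assume that the empirical mean satisfies $\|\widehat{\boldsymbol\mu}\|_\infty<1$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_{\rm op}$ is the spectral norm.

**Definition 1.** *The gain of a parameter is $\Gamma(\boldsymbol\theta)=N\log2-\mathcal{L}(\boldsymbol\theta)-\rho\|\mathbf{W}\|_1$. The optimal gain is $\Gamma^*=\max_{\boldsymbol\theta}\Gamma(\boldsymbol\theta)$.*

We have $\Gamma(\mathbf{0})=0$ and $0\le\Gamma^*\le N\log2$. The inequality $\Gamma(\boldsymbol\theta)\ge\alpha\Gamma^*$ says that the optimality gap at $\boldsymbol\theta$ is at most $1-\alpha$ times the gap at $\mathbf{0}$.

### 2.2. Bounds

First, we state the limit on efficient optimization.

**Theorem 2.** *There are absolute constants $c_1,\gamma>0$ with the following property. Let $\rho=\rho(N)$ be computable in time polynomial in $N$, with $N^{-\gamma}\le\rho\le1/c_1$ for all large $N$. Suppose that a randomized polynomial-time algorithm returns, for every dataset with $\widehat{\boldsymbol\mu}=\mathbf{0}$ and with probability at least $2/3$, a parameter satisfying:*

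$$\Gamma(\boldsymbol\theta)\ge c_1\rho\,\Gamma^*-\rho N\tag{2}$$

*Then NP = RP.*

Constant $\rho$ is allowed. The theorem covers forward-backward splitting and basic and accelerated proximal gradient, with any sampler, whenever the total running time is polynomial.

Second, we state the matching guarantee.

**Theorem 3.** *There is an absolute constant $c_0>0$ such that, for every dataset and every $0<\rho\le1$, the deterministic polynomial-time algorithm of Section 4.1 returns a parameter satisfying:*

$$\Gamma(\boldsymbol\theta)\ge c_0\rho\,\Gamma^*\tag{3}$$

We make no attempt to optimize the constants, and those obtained below are far apart.

### 2.3. Moments and Entropy

We add a constant coordinate $x_0=1$. For a distribution $q$ on $\{-1,+1\}^N$, define the moment matrix by $C(q)_{ij}=\mathbb{E}_q[x_ix_j]$ for $0\le i,j\le N$. Define the *deficit* $\mathcal{D}(q)$ as $N\log2$ minus the entropy of $q$. This is the Kullback-Leibler divergence from $q$ to the uniform distribution, and it is convex in $q$.

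Let $\widehat{\mathbf{C}}$ be the moment matrix of the dataset. The *box* $\mathcal{B}$ consists of the symmetric matrices $\mathbf{C}$ with unit diagonal such that:

$$C_{0i}=\widehat\mu_i,\qquad |C_{ij}-\widehat C_{ij}|\le\rho\qquad(i,j\ge1)$$

We identify $\boldsymbol\theta$ with the symmetric zero-diagonal matrix $\boldsymbol\Theta$ that has $\Theta_{0i}=b_i/2$ and $\Theta_{ij}=W_{ij}$. Finally, let:

$$\psi(\boldsymbol\theta)=\min_{\mathbf{C}\in\mathcal{B}}\langle\mathbf{C},\boldsymbol\Theta\rangle=\langle\widehat{\mathbf{C}},\boldsymbol\Theta\rangle-\rho\|\mathbf{W}\|_1,\qquad\Lambda(\boldsymbol\theta)=\log\mathcal{Z}(\boldsymbol\theta)-N\log2$$

Then $\Gamma=\psi-\Lambda$. The following duality is standard (Dudík et al., 2007).

**Lemma 4.** *The log-partition function and the optimal gain satisfy:*

$$\begin{aligned}&\text{i.}&&\Lambda(\boldsymbol\theta)=\max\nolimits_q\ \big(\langle\mathbf{C}(q),\boldsymbol\Theta\rangle-\mathcal{D}(q)\big)\\&\text{ii.}&&\Gamma^*=\min\{\mathcal{D}(q):\mathbf{C}(q)\in\mathcal{B}\}\end{aligned}\tag{4}$$

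*Proof.* Claim i is the Gibbs variational principle. It shows that $\Gamma(\boldsymbol\theta)$ is the minimum of $\langle\mathbf{C}-\mathbf{C}(q),\boldsymbol\Theta\rangle+\mathcal{D}(q)$ over $q$ and $\mathbf{C}\in\mathcal{B}$. This domain is compact and convex, so we may exchange the minimum with the supremum over $\boldsymbol\Theta$. That supremum is finite only when $\mathbf{C}=\mathbf{C}(q)$, which gives Claim ii. □

## 3. The Limit of Polynomial-Time Optimization

In this section, we prove Theorem 2 by a reduction from graph coloring.

In our dataset, many variables have correlation about $3\rho/2$ in magnitude with a sparse set of inputs, and no correlation with the other potential inputs. A distribution can enter the box by making these variables follow their inputs, at a deficit of order $N$. However, both $3\rho/2$ and $0$ are within $\rho$ of $\rho/2$. A distribution might therefore ignore the sparse pattern and align large groups of variables on an event of probability $\mathcal{O}(\rho)$, at a deficit of order $\rho N$. We arrange that this cheaper option requires a 3-coloring.

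### 3.1. Construction

Petrank (1994) proved that, for some constant $\varepsilon>0$, it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a fraction $\varepsilon$ of the edges monochromatic. We call the latter graphs *far*. We delete isolated vertices. By adding disjoint edges and halving $\varepsilon$, we may assume that the number $m$ of edges is a power of two.

A *node* is a pair $w=(u,k)$ of a vertex and a color $k\in\mathbb{Z}_3$. Each edge $uv$ defines a *prism* on the six nodes $\{u,v\}\times\mathbb{Z}_3$. Two nodes of the prism form a *conflict* if they have the same vertex or the same color. Each prism has nine conflicts, three at each node. We list all $9m$ conflicts with multiplicity and orient them arbitrarily.

Let $\nu$ be the distribution of a uniform node of a uniform prism. It is also the distribution of a uniform endpoint of a uniform conflict. For a set $S$ of nodes, let $\nu_2(S)$ be the fraction of conflicts with both endpoints in $S$.

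**Lemma 5.** *If the graph is far, every set of nodes satisfies $\nu(S)\le\frac{2-\varepsilon}{6}+3\nu_2(S)$.*

*Proof.* Give $u$ the color $k$ if $(u,k)$ is the only node of $u$ in $S$, and color the other vertices arbitrarily. Suppose that $S$ contains $s$ nodes and $e$ conflicts of a given prism. A conflict-free subset of a prism has at most two nodes, so $s-e\le2$. Thus $s-2e\le2$, with equality only if $s=2$ and $e=0$. In that case the edge is properly colored. On monochromatic edges we therefore have $s-2e\le1$. Averaging over prisms gives $6\nu(S)-18\nu_2(S)\le2-\varepsilon$. □

**Parameters.** Take $\varepsilon$ rational, set $\delta=\varepsilon/50$, and assume $\rho\le\delta/13500$. Let $n$ be the largest power of three not exceeding $\delta/(500\rho)$, and let:

$$d=\lfloor n/12\rfloor,\qquad\Delta=(\tfrac32-\delta)\rho,\qquad\tau=\tfrac12(1-\delta)\rho$$

Then $n\ge27$, $d\ge n/24$ and $1/n\le1500\rho/\delta$.

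We fix a list $\mathcal{S}$ of sequences $((w_j,a_j))_{j=1}^d$ with the following property. In a uniform member of the list, the $d$ entries are pairwise independent, and each is distributed as the product of $\nu$ and the uniform distribution on $\mathbb{Z}_n$. Such a list can be built with size polynomial in $m/\rho$. Indeed, each entry is a function of a uniform element of a set of size $6mn$, whose only prime factors are 2 and 3. It suffices to evaluate random affine functions at $d$ distinct points of large enough fields of characteristic 2 and 3, and to project the values.

We also fix a prime $p\ge\max(18m|\mathcal{S}|,n^2/\rho)$.

**Rings.** For each node $w$, each $1\le j\le d$ and each $\ell\in\mathbb{F}_p$, we create a *ring* $(w,j,\ell)$ of $n$ variables $(s_a)_{a\in\mathbb{Z}_n}$. Its *links* are:

$$t_a=\tfrac12(s_a+s_{a+1}),\qquad |t_a|=t_a^2=\tfrac12(1+s_as_{a+1})\tag{5}$$

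Since $n$ is odd, every configuration has a nonzero link. A *ground state* is one of the $2n$ configurations with exactly one nonzero link.

**Readers.** A *type* consists of a conflict $(w,w')$, a sequence in $\mathcal{S}$, and a role, which is either *anchor* or *guard*. We label the types by distinct elements $\beta_2\in\mathbb{F}_p$. For each type and each $\beta_0,\beta_1\in\mathbb{F}_p$, we create one variable, called a *reader*, with polynomial $P(j)=\beta_2j^2+\beta_1j+\beta_0$. For every $1\le j\le d$, it has the following signed *inputs*:

- An anchor has link $a_j$ of ring $(w_j,j,P(j))$, with sign $+1$.
- A guard has link $a_j$ of ring $(w,j,P(j))$ with sign $+1$, and link $a_j$ of ring $(w',j,P(j))$ with sign $-1$.

The inputs of one reader lie on distinct rings. Two distinct polynomials agree in at most two places, so two readers share at most four rings.

There are $N_1=9m|\mathcal{S}|p^2$ anchors and $N_1$ guards. The number of ring variables is at most $6mdpn\le\rho N_1$.

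There is an absolute integer $K$ such that the construction fits any prescribed $N\ge(m/\rho)^K$. We take the largest prime $p$ with $3N_1\le N$ and add padding variables. Bertrand's postulate shows that $p$ is large enough and that $N_1\ge N/12$.

**Target moments.** Let $q_0$ be the distribution in which the rings are independent uniform ground states and all other variables are independent and uniform. We define a symmetric matrix $\mathbf{M}$ by the middle column of Table 1, with unit diagonal and $M_{0i}=0$.

*Table 1.* Target moments, and moments of the distribution $q_1$ of Section 3.2.

| Pair of variables | $M_{ij}$ | $C(q_1)_{ij}$ |
|---|---|---|
| two ring variables | $C(q_0)_{ij}$ | within $2\tau$ of $C(q_0)_{ij}$ |
| a reader and either variable of one of its inputs, of sign $\sigma$ | $\sigma\Delta$ | $\sigma\tau$ |
| two anchors | $\rho/2$ | $3\tau$ |
| any other pair | $0$ | in $[-2\tau,2\tau]$ |

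**Lemma 6.** *In randomized polynomial time, one can generate $T=\Theta(\rho^{-2}\log N)$ samples with $\widehat{\boldsymbol\mu}=\mathbf{0}$ such that, with probability at least $0.99$:*

$$\|\widehat{\mathbf{C}}-\mathbf{M}\|_\infty\le\delta\rho/2\tag{6}$$

*Proof.* In a uniform ground state, the links are orthogonal and have second moment $1/n$. Moreover, $s_b=\sum_{k=0}^{n-1}(-1)^kt_{b+k}$. Hence $r_a=t_{a-1}+2t_a+t_{a+1}$ satisfies:

$$\mathbb{E}[r_as_b]=\tfrac2n\mathbb{1}[b\in\{a,a+1\}],\qquad\mathbb{E}[r_a^2]=\tfrac6n,\qquad\mathbb{P}[r_a\ne0]=\tfrac3n\tag{7}$$

Draw the rings and the padding as in $q_0$. Given the rings, draw the readers independently as follows. Suppose that reader $i$ has $d_i\le2d$ inputs, and put $\kappa_i=(1-3/n)^{1-d_i}\le2$. If exactly one input has $r_a\ne0$, and its sign is $\sigma$, the reader has mean $\kappa_in\Delta\sigma r_a/2$. Otherwise it has mean zero. These means have magnitude at most $2n\Delta<1$.

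The conditional mean is a sum of one term per input. Each term changes sign when its own ring is negated, and it is unchanged when any other ring is negated. By eq.(7) and the choice of $\kappa_i$, all moments between readers and ring variables equal their targets.

By the same symmetry, only shared rings contribute to the correlation of two readers. Each contributes at most $(n\Delta)^2\cdot6/n$ in magnitude. The total is at most $24n\Delta^2\le54n\rho^2\le\delta\rho/8$.

Next, with probability $\rho/2$, overwrite all anchors by one independent uniform sign. The resulting moments are within $\delta\rho/8$ of $\mathbf{M}$, since the input correlations change by at most $\rho^2$. By Hoeffding's inequality, $\Theta(\rho^{-2}\log N)$ independent samples estimate all pairwise moments within $\delta\rho/4$, with the required probability. We include the negation of every sample, which makes $\widehat{\boldsymbol\mu}=\mathbf{0}$ and preserves the pairwise moments. □

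For the rest of this section, we assume eq.(6).

### 3.2. Colorable Graphs

Let $\chi$ be a proper 3-coloring. The three classes $I_k=\{(u,\chi(u)+k)\}$, where $u$ ranges over the vertices, partition the nodes. No class contains a conflict.

For $\lambda\in\{1,2\}$, we define $q_\lambda$ by drawing from $q_0$ and then, with probability $3\lambda\tau$, making the following changes. Choose a uniform $k\in\mathbb{Z}_3$ and a uniform sign $\sigma$. Set all anchors, and all variables in the rings of nodes in $I_k$, to $\sigma$. Set the guards of a conflict $(w,w')$ to $\sigma$ if $w\in I_k$, and to $-\sigma$ if $w'\in I_k$.

**Lemma 7.** *For every graph, $\mathcal{D}(q_0)\le\rho N$. For a 3-colorable graph:*

$$\begin{aligned}&\text{i.}&&\mathcal{D}(q_1),\ \mathcal{D}(q_2)\le4\rho N\\&\text{ii.}&&\mathbf{C}(q_0)+\mathbf{C}(q_2)=2\mathbf{C}(q_1)\\&\text{iii.}&&\mathbf{C}(q_1)\in\mathcal{B}\end{aligned}\tag{8}$$

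*In particular, $\Gamma^*\le4\rho N$.*

*Proof.* Only ring variables contribute to $\mathcal{D}(q_0)$. Claim i follows from convexity and $6\tau\le3\rho$. Claim ii holds because $q_\lambda$ is affine in $\lambda$.

For Claim iii, first note that $q_1$ has mean zero by sign symmetry. A ring is overwritten with probability $\tau$, and otherwise it is an independent uniform ground state. When it is overwritten, every reader with an input on it agrees with it up to the sign of that input. Anchors are overwritten with probability $3\tau$, and each guard with probability $2\tau$. This gives the last column of Table 1.

Each of $2\tau$, $\Delta-\tau$ and $3\tau-\rho/2$ lies in $[0,(1-\delta/2)\rho]$. Claim iii now follows from eq.(6), and the bound on $\Gamma^*$ from Lemma 4. □

### 3.3. Far Graphs

Next, we show that no distribution in the box has small deficit when the graph is far.

**Lemma 8.** *There is an absolute constant $c_2>0$ such that $\Gamma^*\ge c_2N$ for every far graph.*

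*Proof.* Let $\mathbf{C}(q)\in\mathcal{B}$, so that $\|\mathbf{C}(q)-\mathbf{M}\|_\infty\le(1+\delta/2)\rho$. Throughout, $\mathbb{E}$ is expectation under $q$. Let $h_i$ be the conditional mean of reader $i$ given all ring variables. Subadditivity of entropy and Pinsker's inequality give $\mathcal{D}(q)\ge\frac12\sum_i\mathbb{E}[h_i^2]$.

Put $\zeta=\delta^2/48000$, and suppose for a contradiction that $\mathcal{D}(q)\le\zeta^2N_1/2$. Then the average of $\mathbb{E}[h_i^2]$ is at most $\zeta^2$, both over anchors and over guards.

*Step 1: each node has a budget.* By eq.(5), every link satisfies:

$$\mathbb{E}|t_a|\le\tfrac1n+(\tfrac12+\tfrac\delta4)\rho\le\tfrac2n\tag{9}$$

Let $\bar t_w$ be the average of all links in the rings of node $w$, and let $y_w=\operatorname{sign}(\bar t_w)\max(|\bar t_w|-1/n,0)$. The average of $|t_a|$ over these links is at least $|\bar t_w|$. It is also at least $1/n$, because every ring has a nonzero link. It is therefore at least $|y_w|+1/n$. Writing $A=\sum_w\nu(w)|y_w|$, we obtain:

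$$\mathbb{E}[A]\le(\tfrac12+\tfrac\delta4)\rho\tag{10}$$

*Step 2: the readers use almost all of the budget.* Let $f_i$ be $1/d$ times the signed sum of the inputs of reader $i$. Then $\mathbb{E}[h_if_i]=\mathbb{E}[x_if_i]$. By Table 1, this is at least $(\frac12-\frac32\delta)\rho$ for an anchor, and at least $(1-3\delta)\rho$ for a guard.

Fix the ring variables. For a uniform anchor $i$, the quantity $f_i$ is an average of $d$ pairwise independent terms, and its mean is $\sum_w\nu(w)\bar t_w$. The same holds for a uniform guard of a given conflict $(w,w')$, with mean $\bar t_w-\bar t_{w'}$. By eq.(9), the variance in either case has expectation at most $8/(dn)<(14/n)^2$.

Define $f_i'=\sum_w\nu(w)y_w$ for anchors and $f_i'=y_w-y_{w'}$ for guards. These differ from the means above by at most $2/n$. Thus the root mean square of $f_i-f_i'$, over $q$ and over the readers of either role, is at most $16/n$. By the Cauchy-Schwarz inequality, replacing $f_i$ by $f_i'$ changes the average of $\mathbb{E}[h_if_i]$ by at most $16\zeta/n\le\delta\rho/2$.

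Let $z\in[-1,1]$ be the average of $h_i$ over anchors, and define:

$$B=z\sum_w\nu(w)y_w,\qquad O=\frac1{9m}\sum_{(w,w')}\frac{|y_w|+|y_{w'}|-|y_w-y_{w'}|}{2}$$

where the last sum runs over conflicts. For guards we use $h_if_i'\le|f_i'|$, which shows that the average of $\mathbb{E}|y_w-y_{w'}|$ is at least $(1-\frac72\delta)\rho$. Together with eq.(10) and the bound for anchors, this gives:

$$\mathbb{E}[B]\ge(\tfrac12-2\delta)\rho,\qquad\mathbb{E}[O]\le2\delta\rho\tag{11}$$

Jensen's inequality and the constraints on pairs of anchors also give:

$$\mathbb{E}[z^2]\le\tfrac1{N_1}+(\tfrac32+\tfrac\delta2)\rho\le(\tfrac32+\delta)\rho\tag{12}$$

*Step 3: these bounds contradict Lemma 5.* Fix the ring variables, and let $\sigma$ be the sign of $z$, with $\sigma=1$ if $z=0$. Put $V=\sum_w\nu(w)\max(\sigma y_w,0)$. Apply Lemma 5 to the sets $\{w:\sigma y_w>\xi\}$ and integrate over $\xi\in(0,1)$. The result is $V\le\frac{2-\varepsilon}6+3O$. Since $B\le|z|V$ and $V\le A$, we have:

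$$2B-A\le(2|z|-1)V\le z^2V\le\tfrac{2-\varepsilon}{6}z^2+3O$$

We take expectations, use eq.(10) to eq.(12), and divide by $\rho$:

$$\tfrac12-\tfrac{17}4\delta\le\tfrac12-\tfrac\varepsilon4+\tfrac\delta3+6\delta$$

This is false for $\delta=\varepsilon/50$. Hence $\mathcal{D}(q)>\zeta^2N_1/2\ge\zeta^2N/24$, and Lemma 4 completes the proof. □

### 3.4. From Optimal Values to Parameters

Lemmas 7 and 8 show that the number $\Gamma^*$ is hard to approximate. An optimizer, however, returns a parameter whose gain we cannot evaluate. We use $q_2$ to recover the answer from the parameter alone.

*Proof of Theorem 2.* Let $\gamma=1/(2K)$ and $c_1=\max(11/c_2,13500/\delta)$. Given a graph, take $N=m^{2K}$. For large $m$ we then have $N\ge(m/\rho)^K$. Generate the dataset of Lemma 6, run the algorithm, and compute:

$$U=\psi(\boldsymbol\theta)-\langle\mathbf{C}(q_0),\boldsymbol\Theta\rangle$$

This takes polynomial time and requires no coloring. With probability at least $0.66$, both eq.(2) and eq.(6) hold. Assume that they do.

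If the graph is far, Claim i of Lemma 4 applied to $q_0$ gives $\Gamma(\boldsymbol\theta)\le U+\rho N$. By Lemma 8 and eq.(2), we have $U\ge(c_1c_2-2)\rho N\ge9\rho N$.

If the graph is 3-colorable, Claim iii of Lemma 7 gives $\psi(\boldsymbol\theta)\le\langle\mathbf{C}(q_1),\boldsymbol\Theta\rangle$. Claim ii then gives $\langle\mathbf{C}(q_2),\boldsymbol\Theta\rangle\ge\psi(\boldsymbol\theta)+U$. Applying Lemma 4 to $q_2$, we obtain $\Gamma(\boldsymbol\theta)\le-U+4\rho N$. Since eq.(2) implies $\Gamma(\boldsymbol\theta)\ge-\rho N$, we have $U\le5\rho N$.

Comparing $U$ with $7\rho N$ distinguishes the two cases. Thus NP $\subseteq$ BPP, which implies NP = RP (Ko, 1982). □

## 4. A Matching Guarantee for the Log-Determinant Relaxation

In this section, we prove Theorem 3. We show that the optimal value of the relaxation can be gained up to a constant factor, and then that $\Gamma^*$ exceeds this value by a factor of at most $\mathcal{O}(1/\rho)$.

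### 4.1. Algorithm

Let $\mathcal{E}$ be the set of positive semidefinite matrices of order $N+1$ with unit diagonal. Define:

$$J(\mathbf{C})=-\log\det\big(\tfrac34\mathbf{C}+\tfrac14\mathbf{I}\big),\qquad\overline\Lambda(\boldsymbol\theta)=\max_{\mathbf{C}\in\mathcal{E}}\big(\langle\mathbf{C},\boldsymbol\Theta\rangle-\tfrac12J(\mathbf{C})\big)\tag{13}$$

Up to an additive constant, $\overline\Lambda$ is the relaxation of Wainwright & Jordan (2006) with the semidefinite outer bound, after writing the field as couplings to one extra variable. The relaxed gain is $\overline\Gamma=\psi-\overline\Lambda$. The minimax argument of Lemma 4 gives:

$$\sup_{\boldsymbol\theta}\overline\Gamma(\boldsymbol\theta)=\tfrac12J^*,\qquad J^*=\min_{\mathbf{C}\in\mathcal{B}\cap\mathcal{E}}J(\mathbf{C})\tag{14}$$

If $\mathbf{I}\in\mathcal{B}$, then $\Gamma^*=0$ and we return $\mathbf{0}$. Otherwise, the algorithm is:

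$$\begin{aligned}&\text{i.}&&\text{find }\overline{\boldsymbol\theta}\text{ with }\overline\Gamma(\overline{\boldsymbol\theta})\ge\tfrac12\sup\overline\Gamma\\&\text{ii.}&&\text{return }\overline{\boldsymbol\theta}/18\end{aligned}\tag{15}$$

### 4.2. Bounding the Deficit from Below

For $\mathbf{C}\in\mathcal{E}$, let $g(\mathbf{C})=\sum_\lambda\min(\lambda^2,|\lambda|)$, where $\lambda$ runs over the eigenvalues of $\mathbf{C}-\mathbf{I}$. Claim ii below uses the standard decoupling proof of the Hanson-Wright inequality (Rudelson & Vershynin, 2013).

**Lemma 9.** *For every $\mathbf{C}\in\mathcal{E}$, every distribution $q$ and every $\boldsymbol\theta$:*

$$\begin{aligned}&\text{i.}&&g(\mathbf{C})\le8J(\mathbf{C})\\&\text{ii.}&&J(\mathbf{C}(q))\le36\,\mathcal{D}(q)\\&\text{iii.}&&\Gamma(\boldsymbol\theta/18)\ge\overline\Gamma(\boldsymbol\theta)/18\end{aligned}\tag{16}$$

*Proof.* The eigenvalues $\lambda$ are at least $-1$ and sum to zero. Hence $J=\sum_\lambda\varphi(\lambda)$, where $\varphi(\lambda)=\int_0^{3\lambda/4}\frac{s}{1+s}\,ds$. Bounding the denominator gives $\frac9{64}\min(\lambda^2,|\lambda|)\le\varphi(\lambda)\le\frac98\lambda^2$. Also $\varphi(\lambda)\le\frac34\lambda$ for $\lambda\ge0$. Claim i follows.

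For Claim ii, let $\mathbf{A}$ be symmetric with $\|\mathbf{A}\|_{\rm op}\le1/6$, and let $\boldsymbol\Theta$ be its off-diagonal part. A quadratic form is even, so $e^{\Lambda(\boldsymbol\theta)}=\mathbb{E}\,e^{\mathbf{x}^{\mathsf T}\boldsymbol\Theta\mathbf{x}}$ with $\mathbf{x}$ uniform on $\{-1,+1\}^{N+1}$. For a uniform subset $I$ of the coordinates, we have $\mathbf{x}^{\mathsf T}\boldsymbol\Theta\mathbf{x}=4\,\mathbb{E}_I[\mathbf{x}_I^{\mathsf T}\mathbf{A}_{I,I^c}\mathbf{x}_{I^c}]$. Apply Jensen's inequality, and then use $\cosh s\le e^{s^2/2}$ to replace each half of $\mathbf{x}$ by a standard Gaussian vector. With $s_k\le1/6$ denoting the singular values of $\mathbf{A}_{I,I^c}$, we get:

$$e^{\Lambda(\boldsymbol\theta)}\le\mathbb{E}_I\prod_k(1-16s_k^2)^{-1/2}\le\mathbb{E}_I\,e^{16\|\mathbf{A}_{I,I^c}\|_F^2}\le e^{8\|\mathbf{A}\|_F^2}$$

Lemma 4 now gives $\mathcal{D}(q)\ge\langle\mathbf{C}(q)-\mathbf{I},\mathbf{A}\rangle-8\|\mathbf{A}\|_F^2$. Choose $\mathbf{A}$ with the eigenvectors of $\mathbf{C}(q)-\mathbf{I}$ and eigenvalues $\min(\lambda/16,1/6)$. An eigenvalue $\lambda\le8/3$ contributes $\lambda^2/32$, and a larger one contributes at least $\lambda/12$. Both are at least $\varphi(\lambda)/36$, which proves Claim ii.

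Claim ii and Lemma 4 imply $\Lambda(\boldsymbol\theta/18)\le\overline\Lambda(\boldsymbol\theta)/18$. Claim iii follows because $\psi$ is positively homogeneous. □

### 4.3. Rounding with the Dataset

Fix $\mathbf{C}\in\mathcal{B}\cap\mathcal{E}$ and write $g=g(\mathbf{C})$. Let $\mathbf{z}$ be a uniform sample from the dataset, with $z_0=1$. We will build a distribution in the box with deficit $\mathcal{O}(g/\rho)$.

We can afford to copy $\mathcal{O}(g/\rho)$ coordinates directly from $\mathbf{z}$. The remaining coordinates need the correct correlations with the copied ones, and the next lemma supplies them. Its capped perturbation is similar in spirit to the reweighting of Cohen et al. (2015), which reduces leverage scores by changing few rows.

**Lemma 10.** *There is a set $H_1$ of at most $24g/\rho$ coordinates such that each $i\notin H_1$ has a number $u_i\ge0$ and a function $f_i(\mathbf{z})$ satisfying:*

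$$\begin{aligned}&\text{i.}&&\textstyle\sum_{i\notin H_1}u_i\le200g\\&\text{ii.}&&\mathbb{E}[f_i^2]\le u_i\\&\text{iii.}&&|\mathbb{E}[f_iz_j]-C_{ij}|\le\sqrt{2\rho u_i}\quad\text{for all }j\ne i\end{aligned}\tag{17}$$

*Proof.* Let $\mathbf{Y}$ maximize $\log\det(\mathbf{C}+\mathbf{Y})-2\operatorname{tr}\mathbf{Y}$ over the compact set of matrices $\mathbf{Y}\succeq0$ with all $Y_{ii}\le\rho$. The matrix $\mathbf{C}'=\mathbf{C}+\mathbf{Y}$ is positive definite, since $\rho\mathbf{I}$ is feasible. Put $\mathbf{Q}=(\mathbf{C}')^{-1}$ and $H_1=\{i:Y_{ii}=\rho\}$.

Two perturbations of $\mathbf{Y}$ remain feasible. We may scale it down, or we may add a small multiple of $\mathbf{v}\mathbf{v}^{\mathsf T}$ with $\mathbf{v}$ vanishing on $H_1$. Optimality therefore gives:

$$\operatorname{tr}(\mathbf{Q}\mathbf{Y})\ge2\operatorname{tr}\mathbf{Y},\qquad\mathbf{Q}_{H_1^c,H_1^c}\preceq2\mathbf{I}\tag{18}$$

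Let $\boldsymbol\Pi$ project onto the eigenvectors of $\mathbf{C}$ with eigenvalue below $3/4$. Its rank is $k\le16g$, and $\mathbf{C}+\boldsymbol\Pi\succeq\frac34\mathbf{I}$. The matrix $\mathbf{R}=\mathbf{Q}-(\mathbf{C}'+\boldsymbol\Pi)^{-1}$ has rank at most $k$ and satisfies $0\preceq\mathbf{R}\preceq\mathbf{Q}$.

Since $\mathbf{Y}\preceq\mathbf{C}'$, we have $\mathbf{Y}^{1/2}\mathbf{R}\mathbf{Y}^{1/2}\preceq\mathbf{I}$. Hence $\operatorname{tr}(\mathbf{Q}\mathbf{Y})\le k+\frac43\operatorname{tr}\mathbf{Y}$. By eq.(18), $\operatorname{tr}\mathbf{Y}\le\frac32k\le24g$, which bounds $|H_1|$.

Next, let $\ell_i=C'_{ii}-1/Q_{ii}\ge0$. Using $-1/Q_{ii}\le Q_{ii}-2$, we obtain:

$$\ell_i\le Y_{ii}+R_{ii}+\big[(\mathbf{C}+\boldsymbol\Pi)+(\mathbf{C}+\boldsymbol\Pi)^{-1}-2\mathbf{I}\big]_{ii}$$

The terms $R_{ii}$ with $i\notin H_1$ sum to at most $2k$, by eq.(18) and the rank bound. The matrix in brackets is positive semidefinite. An eigenvalue $\lambda\ge-1/4$ of $\mathbf{C}-\mathbf{I}$ contributes $\lambda^2/(1+\lambda)$ to its trace, and each other eigenvalue contributes at most 1. Its trace is thus at most $\frac43g+k$. Altogether $\sum_{i\notin H_1}\ell_i\le74g$, and Claim i holds for $u_i=2(\ell_i+Y_{ii})$.

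Now let $\mathbf{v}$ be any vector with $v_i=0$. The Schur complement formula and the Cauchy-Schwarz inequality give $(\mathbf{C}'\mathbf{v})_i^2\le\ell_i\,\mathbf{v}^{\mathsf T}\mathbf{C}'\mathbf{v}$. We also have $(\mathbf{Y}\mathbf{v})_i^2\le Y_{ii}\,\mathbf{v}^{\mathsf T}\mathbf{C}'\mathbf{v}$. Because $\|\mathbf{C}'-\widehat{\mathbf{C}}\|_\infty\le2\rho$, it follows that:

$$|(\mathbf{C}\mathbf{v})_i|\le\sqrt{u_i\,\mathbf{v}^{\mathsf T}\mathbf{C}'\mathbf{v}}\le\sqrt{u_i\,\mathbb{E}[(\mathbf{v}^{\mathsf T}\mathbf{z})^2]}+\sqrt{2\rho u_i}\,\|\mathbf{v}\|_1$$

The right-hand side is the support function of the compact convex set of vectors $(\mathbb{E}[fz_j]+e_j)_{j\ne i}$ with $\mathbb{E}[f^2]\le u_i$ and $\|\mathbf{e}\|_\infty\le\sqrt{2\rho u_i}$. This set therefore contains $(C_{ij})_{j\ne i}$, which proves Claims ii and iii. □

We now mix three distributions. Two of them reproduce $\mathbf{C}$ approximately. The remaining one moves each entry toward the center of the box, by enough to absorb the error.

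**Lemma 11.** *There is a distribution $q$ with $\mathbf{C}(q)\in\mathcal{B}$ and $\mathcal{D}(q)\le24000\,g/\rho$.*

*Proof.* Write $\mathbf{C}-\mathbf{I}=\mathbf{F}+\mathbf{G}$, where $\mathbf{F}$ is the spectral part with $|\lambda|\le1/30$. Let $|\mathbf{G}|=(\mathbf{G}^2)^{1/2}$. Then $\|\mathbf{F}\|_F^2\le g$ and $\|\mathbf{F}\|_F^2+\operatorname{tr}|\mathbf{G}|\le30g$. For $i\notin H_1$, define:

$$\omega_i=u_i+\textstyle\sum_jF_{ij}^2+|\mathbf{G}|_{ii},\qquad\alpha_i=10\sqrt{\omega_i/\rho}$$

Both $|G_{ij}|$ and $F_{ij}^2$ are at most $\sqrt{\omega_i\omega_j}$. Let $L$ be the set of coordinates $i\ge1$ outside $H_1$ with $\alpha_i\le1$, and let $H=\{1,\dots,N\}\setminus L$. Since $\sum_i\omega_i\le230g$, we have:

$$|H|+\textstyle\sum_{i\in L}\alpha_i^2\le23024\,g/\rho\tag{19}$$

*Step 1: bounded conditional means.* For $i\in L$, clip $(3-\alpha_i)f_i$ to the interval $[-\frac12,\frac12]$. Clipping changes a number $s$ by at most $s^2/2$. For every $j\ne i$, the correlation of the clipped function with $z_j$ therefore differs from $(3-\alpha_i)C_{ij}$ by at most:

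$$3\sqrt{2\rho\omega_i}+\tfrac92\omega_i\le5\sqrt{\rho\omega_i}=\rho\alpha_i/2$$

Here we used $\omega_i\le\rho/100$. The case $j=0$ shows that adding a constant of magnitude at most $\rho\alpha_i/2\le1/2$ corrects the mean exactly. We obtain $h_i(\mathbf{z})\in[-1,1]$ with:

$$\mathbb{E}[h_i]=(3-\alpha_i)\widehat\mu_i,\qquad|\mathbb{E}[h_iz_j]-(3-\alpha_i)C_{ij}|\le\rho\alpha_i,\qquad\mathbb{E}[h_i^2]\le64\omega_i\tag{20}$$

*Step 2: the distribution.* Define a zero-diagonal matrix on $L$ by $X_{ij}=\frac\pi2(3-\alpha_i\alpha_j)F_{ij}$. Deleting the diagonal of a matrix at most doubles its spectral norm, so $\|\mathbf{X}\|_{\rm op}\le\frac\pi2\cdot\frac8{30}<\frac12$.

To sample from $q$, draw $\mathbf{z}$ and set $x_j=z_j$ for $j\in H$. Then fill the coordinates in $L$ by one of three rules, chosen uniformly:

- independently given $\mathbf{z}$, with means $\alpha_iz_i$;
- independently given $\mathbf{z}$, with means $h_i(\mathbf{z})$;
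- as the signs of an independent centered Gaussian vector with covariance $\mathbf{I}+\mathbf{X}$, as in Goemans & Williamson (1995).

*Step 3: the moments lie in the box.* All means are exact by eq.(20), and all moments within $H$ are exact. For $i\in L$ and $j\in H$, we have $3C(q)_{ij}=\alpha_i\widehat C_{ij}+\mathbb{E}[h_iz_j]$. Hence:

$$3|C(q)_{ij}-\widehat C_{ij}|\le(3-\alpha_i)|C_{ij}-\widehat C_{ij}|+\rho\alpha_i\le3\rho$$

For distinct $i,j\in L$, we have:

$$3C(q)_{ij}=\alpha_i\alpha_j\widehat C_{ij}+\mathbb{E}[h_ih_j]+\tfrac2\pi\arcsin X_{ij}$$

The middle term has magnitude at most $64\sqrt{\omega_i\omega_j}$. Since $|\arcsin s-s|\le s^2$, the last term is within $15\sqrt{\omega_i\omega_j}$ of $(3-\alpha_i\alpha_j)F_{ij}$. Replacing $F_{ij}$ by $C_{ij}=F_{ij}+G_{ij}$ costs at most $3\sqrt{\omega_i\omega_j}$ more. The total error is at most $82\sqrt{\omega_i\omega_j}\le\rho\alpha_i\alpha_j$. Hence:

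$$3|C(q)_{ij}-\widehat C_{ij}|\le(3-\alpha_i\alpha_j)|C_{ij}-\widehat C_{ij}|+\rho\alpha_i\alpha_j\le3\rho$$

*Step 4: the deficit.* By convexity, we may condition on $\mathbf{z}$ and on the rule. The coordinates in $H$ cost $|H|\log2$. A sign with mean $h$ has deficit at most $h^2$, so each of the first two rules costs at most $\sum_{i\in L}\alpha_i^2$ on average. By data processing, the third rule costs at most the divergence from the Gaussian to the standard Gaussian. This divergence is:

$$-\tfrac12\log\det(\mathbf{I}+\mathbf{X})\le\tfrac12\|\mathbf{X}\|_F^2\le12g$$

The claim follows from eq.(19). □

*Proof of Theorem 3.* Apply Lemma 11 to a minimizer in eq.(14). Lemma 4 and Claim i of Lemma 9 give $\Gamma^*\le192000\,J^*/\rho$. Claim iii of Lemma 9 gives $\Gamma(\overline{\boldsymbol\theta}/18)\ge J^*/72$. Together they prove eq.(3).

It remains to bound the running time. The function $\overline\Gamma$ is concave and Lipschitz, and convex programming evaluates it to any polynomial number of bits in polynomial time.

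If $\overline\Gamma(\boldsymbol\theta)\ge0$, then $\boldsymbol\theta/18$ has nonnegative gain. As in Honorio (2012, Theorem 2), parameters with nonnegative gain lie in a ball of radius polynomial in $N$, $T$ and $1/\rho$. This follows from $\mathcal{L}\ge0$ and $\mathcal{L}\ge(1-\|\widehat{\boldsymbol\mu}\|_\infty)\|\mathbf{b}\|_1-2\|\mathbf{W}\|_1$.

If $\mathbf{I}\notin\mathcal{B}$, every matrix in $\mathcal{B}$ has an off-diagonal entry of magnitude at least $1/(Tr)$, where $r$ is the denominator of $\rho$. Claim i of Lemma 9 then gives $J^*\ge1/(8T^2r^2)$. Step i of eq.(15) thus needs only polynomially many bits of accuracy, and the ellipsoid method performs it in polynomial time. □

**Concluding Remarks.** Our results describe the worst case over datasets, and sampling can do much better when the fitted models mix rapidly. The hard datasets have mean zero, so Theorem 2 also holds when gain is measured from the best independent model. We have not proved Theorem 3 for that baseline on data with nonzero means. The best ratio for $\rho<N^{-\gamma}$ and the leading constant as $\rho\to0$ also remain open.
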